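# How Precisely Must a Convex Loss Be Minimized to Learn Halfspaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-free, distribution-free learning of halfspaces by minimizing a convex Lipschitz loss over a bounded subset of a Hilbert space. The space, the loss and the map from solutions to classifiers are arbitrary. We show that on $\{0,1\}^n$ every such method requires excess risk $2^{-\Omega(n^{1/3})}$ to guarantee any advantage over random guessing. Halfspaces are efficiently learnable from statistical queries, so this separates convex surrogates from statistical queries without any label noise. For points with $b$-bit coordinates in a fixed dimension $d$, we show that the precision needed for weak learning is $b^{-d\pm O(1)}$, and that inverse-polynomial precision suffices for every fixed error. Every kernel has margin $2^{-\Omega(b)}$ already in the plane, so general convex surrogates are in turn exponentially stronger than large-margin embeddings.

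## 1 Introduction

Replacing the classification error by a convex loss is one of the main design principles of machine learning. A convex surrogate comes with a calibration statement: every point whose surrogate risk is within $\delta$ of the optimum yields a good classifier. Once the radius of the domain and the Lipschitz constant are normalized to one, we call $\delta$ the *gap* of the surrogate. Stochastic gradient descent and regularized risk minimization reach this accuracy from $O(1/\delta^2)$ examples, whatever the dimension [17]. The gap therefore measures how useful a surrogate is, a point stressed by Osokin, Bach and Lacoste-Julien [16].

The basic test case is the class of halfspaces on $\{0,1\}^n$, with noise-free labels and an arbitrary input distribution. The hinge loss has an exponentially small gap for this class. A different feature map cannot produce a large margin, because halfspaces have exponential margin complexity [11,14]. However, margin lower bounds [2,11,13] only concern linear separation in a feature space. They say nothing about a surrogate with vector-valued scores, a loss that stays positive at the optimum, or a nonlinear decoder. The lower bounds of Long and Servedio [15] and of Daniely, Linial and Shalev-Shwartz [5] also restrict the form of the loss, and they need noisy labels.

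Two lines of work treat arbitrary convex losses. Feldman, Perkins and Vempala [9] and Feldman, Guzmán and Vempala [8] solve stochastic convex programs with statistical queries (SQ), and so turn SQ lower bounds into lower bounds for convex formulations. This cannot give a superpolynomial bound for halfspaces, which are efficiently SQ-learnable [3,7]. Chornomaz, Moran and Waknine [4] define general reductions from classification to stochastic convex optimization and bound their dimension from below. For halfspaces, dimension $n+1$ is already attained by the hinge loss. They leave open whether general convex reductions can need far fewer dimensions than linear representations. The same comparison can be made for the gap, and it is this version that we study.

These works leave two questions unanswered. Does *some* convex surrogate learn halfspaces with an inverse-polynomial gap? Can the best gap of a class be much larger than its best margin? We answer no to the first and yes to the second. Our contributions are the following: **1)** every convex surrogate for halfspaces on $\{0,1\}^n$ has gap $2^{-\Omega(n^{1/3})}$, even for weak learning; **2)** in fixed dimension $d$ with $b$-bit coordinates, the best gap for weak learning lies between $b^{-d-3/2}$ and $(\log b/b)^{d-1}$, up to constant factors; **3)** in fixed dimension, every fixed error is achievable with gap $1/\mathrm{poly}(b)$, although the best margin is $2^{-\Omega(b)}$.

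Section 2 fixes the model and proves an averaging lemma. Section 3 contains the lower bounds and Section 4 the construction. Section 5 draws consequences for kernel methods and shows why the hypotheses are needed. Section 6 lists what remains open.

## 2 Notation, Background and Hypotheses

Let $\mathcal X\subset\mathbb R^d$ be finite and let $\mathcal Z=\mathcal X\times\{\pm1\}$. We use the cube $\{0,1\}^n$ and the grid $G_{d,b}=\{0,\dots,2^b-1\}^d$. A *halfspace* is the sign of an affine function with no zero on $\mathcal X$. A distribution $D$ on $\mathcal Z$ is *realizable* if some halfspace $h$ has $\mathrm{err}_D(h):=\mathbb P_D(h(x)\ne y)=0$. The standard basis vectors are $e_1,e_2,\dots$, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries its uniform measure.

A *surrogate* consists of a set $K$, a loss $\psi:K\times\mathcal Z\to\mathbb R$, and an arbitrary decoder $\mathrm{dec}:K\to\{\pm1\}^{\mathcal X}$. Its risk is $F_D(u)=\mathbb E_{z\sim D}\,\psi(u,z)$. A point $u$ is *$\delta$-optimal* for $D$ if $F_D(u)\le\inf_KF_D+\delta$.

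**Hypothesis 1.** $K$ is a nonempty convex subset of the unit ball of a real Hilbert space, of any dimension.

**Hypothesis 2.** For every $z$, the function $\psi(\cdot,z)$ is convex and $1$-Lipschitz on $K$.

**Definition 1.** A surrogate has *gap $\delta$ for error $\varepsilon$* if $\mathrm{err}_D(\mathrm{dec}(u))\le\varepsilon$ for every realizable $D$ and every $u$ that is $\delta$-optimal for $D$. We write $\delta_\varepsilon(\mathcal X)$ for the supremum of these gaps over all surrogates satisfying Hypotheses 1 and 2.

This is the notion of reduction of [4], with a normalization that fixes the scale of $\delta$.

**Remark 1.** The model also covers bounded convex losses in any finite-dimensional geometry. Let $K\subset\mathbb R^r$ be bounded and convex, and let each $\psi(\cdot,z):K\to[0,1]$ be convex. If this surrogate has gap $\delta\le1$ for error $\varepsilon$, then $\delta_\varepsilon(\mathcal X)\ge\delta^2/(4r)$.

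*Proof of Remark 1.* Work in the affine hull of $K$. By John's theorem, after an affine change of variables, $K$ lies in the unit ball and contains the open ball of radius $1/r$ about $0$. Put $K'=(1-\delta/2)K$. The open ball of radius $\delta/(2r)$ about any point of $K'$ lies in $K$, so the losses are $(2r/\delta)$-Lipschitz on $K'$. By convexity, $\inf_{K'}F_D\le\inf_KF_D+\delta/2$. Thus the restriction to $K'$ has gap $\delta/2$. Divide the loss by $2r/\delta$. $\square$

Our analytic tool is a form of the velocity averaging lemma of Golse, Lions, Perthame and Sentis [12]. Averaging along a random segment makes a function stable under much shorter translations, even if the function depends on the direction of the segment. The bound does not depend on the dimension of the values.

**Lemma 1.** *Let $q$ be uniform on an axis-parallel cube of side $1/d$ in $\mathbb R^d$, and let $g$ be uniform on $[-1,1]$ and independent of $q$. Let $f$ be a Borel map from $\mathbb T^d\times\mathbb R^d$ to the unit ball of a Euclidean space. For $\sigma>0$ put $U(c)=\mathbb E\,f(c-\sigma gq,q)$. Then, for every $v\in\mathbb R^d$,*
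$$\int_{\mathbb T^d}\|U(c+v)-U(c)\|^2\,dc\le 2\pi d^2\,\frac{\|v\|_\infty}{\sigma}.$$

*Proof.* Take Fourier coefficients in $c$, and write $\operatorname{sinc}t=(\sin t)/t$. For $\xi\in\mathbb Z^d$,
$$\widehat U(\xi)=\mathbb E_q\big[\widehat f(\xi,q)\operatorname{sinc}(2\pi\sigma\langle\xi,q\rangle)\big].$$
If $\xi\neq0$, the variable $\langle\xi,q\rangle$ has density at most $d/\|\xi\|_\infty$. Also $\int_{\mathbb R}\operatorname{sinc}^2(2\pi\sigma t)\,dt=1/(2\sigma)$. The Cauchy–Schwarz inequality gives
$$\|\widehat U(\xi)\|^2\le\frac{d}{2\sigma\|\xi\|_\infty}\,\mathbb E_q\|\widehat f(\xi,q)\|^2 .$$
Since $|e^{it}-1|^2\le2|t|$, we have $|e^{2\pi i\langle\xi,v\rangle}-1|^2\le4\pi d\|\xi\|_\infty\|v\|_\infty$. Multiply these two bounds and sum over $\xi\ne0$. Parseval's identity, which also gives $\sum_\xi\mathbb E_q\|\widehat f(\xi,q)\|^2\le1$, completes the proof. $\square$

## 3 Precision of Convex Surrogates for Halfspaces

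We construct a long sequence of families of distributions. Each distribution is spread over a random box with sides of very different lengths. We show that the mean optimal risk must fall by about $\delta$ from each family to the next. Since the risk is bounded, $\delta$ must be small.

**Theorem 1.** *Let $d\ge2$, $m\ge d$, $B$ and $b$ be integers with $2^B\ge8d$ and $b\ge B(m+1)+2$. For every $\varepsilon<1/2$,*
$$\delta_\varepsilon(G_{d,b})\le\frac{8}{\binom m{d-1}-1}+24\,d\,2^{-B/2}.$$

*Proof.* Fix a surrogate with gap $\delta$ that satisfies both hypotheses. Subtracting $\psi(u_0,z)$ from the loss, for a fixed $u_0\in K$, does not change which points are $\delta$-optimal. We may therefore assume that $|\psi|\le2$ and $\inf_KF_D\in[-2,0]$ for all $D$.

Fix $\zeta>0$. Cut the simplex of all distributions on $\mathcal Z$ into finitely many sufficiently small Borel pieces, and choose one near-minimizer for each piece. This gives a Borel map $D\mapsto u(D)\in K$, with finitely many values, such that $u(D)$ is $\zeta$-optimal for $D$. Averages of its values lie in $K$ and in a finite-dimensional space.

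**Step 1: the distributions.** Put $\eta=2^{-B}\le1/16$ and $\sigma_*=\eta^{m+1}$. A *type* is a sequence $\tau=(t_1<\dots<t_{d-1})$ in $\{1,\dots,m\}$. Its scales are $\sigma_j=\eta^{t_j}$.

Draw a parameter $\theta=(c,q_1,\dots,q_{d-1},s)$ with independent uniform components
$$c\in\mathbb T^d,\qquad q_j\in e_j+\big[-\tfrac1{2d},\tfrac1{2d}\big]^d,\qquad s\in\{\pm1\}.$$
To generate an example, draw independent uniform $g_1,\dots,g_{d-1}\in[-1,1]$ and $y\in\{\pm1\}$, and set
$$X=c+\sum_{j=1}^{d-1}\sigma_jg_jq_j+\sigma_*\,y\,s\,e_d\ \in\mathbb T^d. \tag{1}$$
Represent $X$ in $[0,1)^d$. Let $D_{\tau,\theta}$ be the law of $Z=(\lfloor2^bX\rfloor,y)$ given $\theta$, and define
$$V_\tau=\mathbb E_\theta\inf_KF_{D_{\tau,\theta}}\in[-2,0].$$
We have $\|q_j\|_\infty\le5/4$, and the scales are distinct powers of $\eta$. Hence:

$(*)$ A sum of terms of (1) other than $c$, whose scales are all at most $\eta^r$, has sup norm less than $2\eta^r$.

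Call $c$ *interior* if $c\in[2\eta,1-2\eta]^d$. This event has probability at least $1-4d\eta\ge1/2$. We claim that $D_{\tau,\theta}$ is then realizable. By $(*)$, no reduction modulo $1$ occurs in (1). The matrix $Q$ with columns $q_1,\dots,q_{d-1},e_d$ satisfies $\|Q-I\|_{\infty\to\infty}\le1/2$, so $\|Q^{-1}\|_{\infty\to\infty}\le2$. For $x=\lfloor2^bX\rfloor$, the last coordinate of $Q^{-1}(2^{-b}x-c)$ therefore differs from $\sigma_*ys$ by at most $2^{1-b}\le\sigma_*/2$. After multiplication by $s$, it is an affine function of $x$ with sign $y$. A small perturbation removes any zeros outside the support.

**Step 2: a point that does not depend on $s$ has large excess risk.** Changing the sign of $s$ negates all labels of $D_{\tau,\theta}$ and preserves its input distribution. The errors of any classifier on the two resulting distributions sum to $1$. For interior $c$ both are realizable, so no point of $K$ is $\delta$-optimal for both.

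Consequently, let $\bar u\in K$ be any function of $(c,q_1,\dots,q_{d-1})$ and of auxiliary randomness independent of $\theta$. Then
$$\mathbb E\,F_{D_{\tau,\theta}}(\bar u)\ge V_\tau+\delta/4. \tag{2}$$

**Step 3: constructing such a point from an earlier type.** Let $\tau'$ precede $\tau$ lexicographically, and denote its scales by $\sigma'_j$. Thus there is an index $i$ with $t'_j=t_j$ for $j<i$ and $t'_i<t_i$.

Draw $\theta$ and an example $Z$ of type $\tau$ as in Step 1. Independently, draw fresh copies $q'_j,g'_j$ for $j\ge i$ and a fresh sign $s'$. Define
$$v=\sum_{j\ge i}\sigma_jg_jq_j+\sigma_*ys\,e_d,\qquad v'=\sum_{j>i}\sigma'_jg'_jq'_j+\sigma_*ys'e_d,$$
$$c'=c+v-v'-\sigma'_ig'_iq'_i,\qquad \theta'=(c',q_{<i},q'_{\ge i},s').$$
By $(*)$, $\|v-v'\|_\infty\le4\eta\sigma'_i$.

Since $c$ is uniform on the torus, $c'$ is uniform and independent of all the drawn variables other than $c$. Moreover,
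$$X=c'+\sum_{j<i}\sigma'_jg_jq_j+\sum_{j\ge i}\sigma'_jg'_jq'_j+\sigma_*ys'e_d .$$
So $\theta'$ has the law of a parameter, and given $\theta'$ the same example $Z$ has law $D_{\tau',\theta'}$. It follows that
$$\mathbb E\,\psi\big(u(D_{\tau',\theta'}),Z\big)\le V_{\tau'}+\zeta. \tag{3}$$

Put $\omega=(q_{<i},q'_{>i},s')$. For $a\in\mathbb T^d$ define
$$U_\omega(a)=\mathbb E_{g'_i,q'_i}\ u\big(D_{\tau',\,(a-\sigma'_ig'_iq'_i,\ q_{<i},\ q'_{\ge i},\ s')}\big)\in K.$$
None of $Z,c,v,v',\omega$ depends on $(g'_i,q'_i)$. Jensen's inequality in these two variables turns (3) into
$$\mathbb E\,\psi\big(U_\omega(c+v-v'),Z\big)\le V_{\tau'}+\zeta .$$
The variable $c$ is independent of $(\omega,v,v')$. Applying Lemma 1 conditionally on this triple gives
$$\mathbb E\,\|U_\omega(c+v-v')-U_\omega(c)\|\le\sqrt{8\pi d^2\eta}\le6d\sqrt\eta .$$
Given $(\theta,\omega)$, the example $Z$ has law $D_{\tau,\theta}$. The Lipschitz property therefore yields
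$$\mathbb E\,F_{D_{\tau,\theta}}(U_\omega(c))=\mathbb E\,\psi(U_\omega(c),Z)\le V_{\tau'}+\zeta+6d\sqrt\eta. \tag{4}$$

**Step 4: summation.** The point $\bar u=U_\omega(c)$ is of the form required in (2). Combining (2) and (4) and letting $\zeta\to0$, we obtain
$$V_{\tau'}-V_\tau\ge\delta/4-6d\sqrt\eta$$
whenever $\tau'$ precedes $\tau$. Sum this over consecutive pairs in the lexicographic list of all $\binom m{d-1}$ types. The left side telescopes to at most $2$, which proves the theorem. $\square$

**Corollary 1.** *Let $\varepsilon<1/2$.*

1. *For $n\ge32$ and $d=\lfloor(n/4)^{1/3}\rfloor$, we have $\delta_\varepsilon(\{0,1\}^n)\le40\,d\,2^{-d}=2^{-\Omega(n^{1/3})}$.*
2. *For fixed $d\ge2$ and $b\to\infty$, we have $\delta_\varepsilon(G_{d,b})=O\big((\log b/b)^{d-1}\big)$.*

*Proof.* For the first claim take $B=2d$, $m=2d-2$ and $b=4d^2$. Then $db\le n$, so binary expansion embeds $G_{d,b}$ in $\{0,1\}^n$. Grid coordinates are linear functions of the bits, so realizable distributions remain realizable. Hence $\delta_\varepsilon(\{0,1\}^n)\le\delta_\varepsilon(G_{d,b})$. Apply Theorem 1 with $\binom{2d-2}{d-1}\ge2^{d-1}$.

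For the second claim take $B=\lceil2d\log_2b\rceil$ and $m=\lfloor(b-2)/B\rfloor-1$. $\square$

By Remark 1, a $[0,1]$-valued convex surrogate with gap $\delta$ on a bounded convex subset of $\mathbb R^r$ must also satisfy $r/\delta^2\ge2^{\Omega(n^{1/3})}$ on the cube.

## 4 Convex Surrogates in Fixed Dimension

We now show that, for weak learning, the exponent $d-1$ in Corollary 1 is correct up to an additive constant. Throughout this section $\alpha=4^{-d-1}/(d+2)$.

**Theorem 2.** *Fix integers $d,R\ge1$ and let $\frac12(1-\alpha)^R<\varepsilon<\frac12$. There is $c(d,R,\varepsilon)>0$ such that, for all $b\ge1$,*
$$\delta_\varepsilon(G_{d,b})\ge c(d,R,\varepsilon)\,b^{-dR-3/2}.$$

The case $R=1$ gives weak learning with gap $\Omega(b^{-d-3/2})$, and a large fixed $R$ gives any fixed error. The proof first turns a branch-and-bound search into a convex loss. It then uses such a search to find coordinates in which a fixed fraction of the data has a margin. The strategy of rescaling, classifying a fraction of the data and repeating is known [3,6]; see also [7,10]. Our task is to carry it out within one convex program.

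**Searching with a convex loss.** A *search tree* is a finite rooted tree with a cost function $C_a:\mathcal Z\to[0,1]$ at every node $a$ and a classifier $h_a$ at every leaf. The root has cost $0$, and costs are pointwise nondecreasing along every path from the root.

Given $D$ and a leaf $a^*$, call a node $a$ *cheap* if $\mathbb E_DC_a<\mathbb E_DC_{a^*}+\gamma$. The tree *$(N,\gamma)$-isolates* $a^*$ if there are at most $N$ cheap nodes and $a^*$ is the only cheap leaf.

**Lemma 2.** *Let $0<\gamma\le1$, $\varepsilon_0\ge0$, $\rho>0$ and $\varepsilon_0+2\rho\le1$. Consider $J$ search trees of depth at most $H\ge1$, with at most $\Delta\ge1$ children per node. Suppose that for every realizable $D$, one of them $(N,\gamma)$-isolates a leaf whose classifier has error at most $\varepsilon_0$. Then, for an absolute constant $c>0$,*
$$\delta_{\varepsilon_0+2\rho}(\mathcal X)\ge\frac{c\,\gamma^{3/2}\rho}{JH\sqrt{N\Delta}}.$$

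*Proof.* First consider one tree. Let $p=(p_a^+,p_a^-)$ be a probability vector with two entries per leaf. For each node $a$, let $u_a$ be the total mass of the leaves in the subtree of $a$. The vectors $(p,u)$ form a polytope contained in the ball of radius $\sqrt{H+2}$.

Put $\mu=\gamma/(40N\Delta)$ and $M=\lceil(H+1)/\mu\rceil$. Let $c_a=C_a-C_{\mathrm{parent}(a)}\ge0$, with $c_a=0$ at the root. For $z=(x,y)$ define
$$\psi_1=\max_{|S|\le M}\sum_{a\in S}u_ac_a(z),$$
$$\psi_2=\sum_{a\text{ leaf}}\Big[(p_a^+-\tfrac13)_+\,\mathbf 1\{h_a(x)\ne y\}+(p_a^--\tfrac13)_+\,(\varepsilon_0+\rho)\Big],$$
where $S$ ranges over sets of nodes. Both functions are convex, and $\psi_1$ is $\sqrt M$-Lipschitz. At most two entries of $p$ exceed $1/3$, so $\psi_2$ is $\sqrt2$-Lipschitz on the polytope. It takes values in $[0,1]$. The loss of the tree is $\psi_1+\frac\gamma{20}\psi_2$.

Take the product of the $J$ polytopes and add the losses. The decoder returns $h_a$ for a leaf $a$, in any tree, with $p_a^+\ge2/5$. Its output is arbitrary if there is no such leaf.

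Let $\delta_0=\gamma\rho/400$. In a $\delta_0$-optimal point, each of the $J$ components is $\delta_0$-optimal for its own loss. We check that the decoder succeeds at such a point.

*Every eligible leaf is accurate.* Suppose $p_a^+\ge2/5$ and $\mathrm{err}_D(h_a)>\varepsilon_0+2\rho$. Moving mass $1/15$ from $p_a^+$ to $p_a^-$ leaves $u$ unchanged. It lowers the risk by at least $\gamma\rho/300>\delta_0$, which is impossible.

*An eligible leaf exists.* Take a tree that isolates a leaf $a^*$ of error at most $\varepsilon_0$, and put $C^*=\mathbb E_DC_{a^*}$. Call a node *fat* if $u_a\ge\mu$. There are at most $M$ fat nodes, and they form a subtree containing the root. Draw a leaf according to $p$, and let $\hat a$ be the last fat node on its path. Choosing $S$ to be the set of fat nodes gives
$$\psi_1\ge\mathbb E_{\hat a}\,C_{\hat a}(z).$$
A given internal node equals $\hat a$ with probability at most $\Delta\mu$. So $\hat a$ is a cheap internal node with probability at most $\gamma/40$. It equals $a^*$ with probability at most $u_{a^*}$, and otherwise it is not cheap. Therefore
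$$\mathbb E_D\psi_1\ge C^*+\gamma\big(1-u_{a^*}-\tfrac\gamma{40}\big)-\tfrac\gamma{40}\ge C^*+\gamma(1-u_{a^*})-\tfrac\gamma{20}.$$
A point with all its mass on $a^*$ has risk at most $C^*+\gamma/20$. Since $\delta_0\le\gamma/20$, near-optimality gives $u_{a^*}\ge17/20$.

If $p^-_{a^*}\ge2/5$, moving mass $1/15$ from $p^-_{a^*}$ to $p^+_{a^*}$ would lower the risk by at least $\gamma\rho/300$. Thus $p^-_{a^*}<2/5$, and so $p^+_{a^*}>2/5$.

Finally, normalize the radius $\sqrt{J(H+2)}$ and the Lipschitz constant $\sqrt J(\sqrt M+1)$ to one. This divides the gap $\delta_0$ by their product. $\square$

**Rescaling the data.** From here on, implicit constants may depend on $d$ and $R$, but not on $b$. Write $\bar x=(x,1)\in\mathbb R^{d+1}$. For every halfspace $h$ on $G_{d,b}$ there is a vector $w$ with
$$h(x)\langle w,\bar x\rangle\ge1\ \text{ for all }x,\qquad\|w\|_\infty\le W:=(d+1)!\,2^{bd}.$$
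To see this, apply Cramer's rule to a vertex of the polyhedron defined by the inequalities on the left.

The *cloud* of $x$ consists of the $d+2$ points $(W+1)\bar x+e$ with $e\in\{0,e_1,\dots,e_{d+1}\}$. Every cloud point $\xi$ has norm $2^{O(b)}$ and satisfies $\operatorname{sign}\langle w,\xi\rangle=h(x)$. For every proper linear subspace, each cloud has a point at distance at least $1/(2\sqrt{d+1})$ from it. Indeed, a unit normal to the subspace has a coordinate of absolute value at least $1/\sqrt{d+1}$.

Let $P$ be the law of a uniform point in the cloud of a random $x$, where $x$ has any distribution. For an invertible matrix $A$, write $\xi_A=A\xi/\|A\xi\|$. Define constants depending only on $d$ and $k$ by
$$\alpha_k=\frac{4^{-k}}{d+2},\qquad\nu_1=1,\qquad\Lambda_k=\frac{k(4d+5)}{\nu_k},\qquad\nu_{k+1}=\frac{\nu_k}{3(1+\Lambda_k)^{2k+2}}.$$
Note that $\alpha_{d+1}=\alpha$. Call $A$ *$k$-spread* if every set of $P$-mass at least $1-\alpha_k$ contains $k$ points whose images $\xi_A$ span a parallelepiped of $k$-dimensional volume at least $\nu_k$. The identity is $1$-spread.

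We use the following fact twice. If unit vectors $v_1,\dots,v_k$ span volume at least $\nu$ and $\|\sum_i\lambda_iv_i\|=1$, then
$$|\lambda_i|\le1/\nu\quad\text{for every }i. \tag{5}$$
Indeed, replacing $v_i$ by this sum multiplies the volume by $|\lambda_i|$, and the new volume is at most $1$.

Fix $1\le k\le d$. A *cell of level $j\ge0$* is a dyadic subcube of $[-2,2)^{(d+1)\times(d+1)}$, of side $4\cdot2^{-j}$, that contains an orthogonal projector of rank $k$. Its position among the dyadic cubes of its level is an integer vector, its *index*. Fix one such projector $\Pi_Q$ in every cell $Q$, and put
$$S_Q=\{\xi:\ \|(I-\Pi)\xi_A\|\le2^{-j}\text{ for some rank-}k\text{ orthogonal projector }\Pi\in Q\}.$$
These sets shrink as cells are refined, and at level $0$ the set contains every point. For $\xi\in S_Q$,
$$\|(I-\Pi_Q)\xi_A\|\le(4d+5)2^{-j}. \tag{6}$$
Call $Q$ *heavy* if $P(S_Q)\ge1-\alpha_k/2$.

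**Lemma 3.** *Suppose $A$ is $k$-spread, with $k\le d$.*

1. *There is a largest level $j^*$ containing a cell $Q^*$ with $P(S_{Q^*})\ge1-\alpha_k/4$, and $2^{j^*}\le2^{O(b)}\|A\|\|A^{-1}\|$.*
2. *There is an integer $L$, depending only on $d$, such that distinct heavy cells of the same level have distinct indices modulo $L$.*
3. *The matrix $\big(\Pi_{Q^*}+2^{j^*}(I-\Pi_{Q^*})\big)A$ is $(k+1)$-spread.*

*Proof.* (1) Level $0$ qualifies. Suppose a cell $Q$ of level $j$ qualifies. Since $\alpha_k/4<1/(d+2)$, the set $S_Q$ contains an entire cloud. By (6), that cloud is within distance $2^{-j}2^{O(b)}\|A\|\|A^{-1}\|$ of the proper subspace $A^{-1}\operatorname{range}\Pi_Q$. This quantity must be at least $1/(2\sqrt{d+1})$, which bounds $j$.

(2) Let $Q$ have level $j$. Suppose $k$ points of $S_Q$ have images spanning volume at least $\nu_k$, and let $\Pi'$ be the orthogonal projector onto the span of these images. Orthogonal projectors of equal rank satisfy $\|\Pi_Q-\Pi'\|=\|(I-\Pi_Q)\Pi'\|$. Hence (5) and (6) give
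$$\|\Pi_Q-\Pi'\|\le\Lambda_k2^{-j}. \tag{7}$$
If $Q_1,Q_2$ are heavy cells of level $j$, then $P(S_{Q_1}\cap S_{Q_2})\ge1-\alpha_k$. We can therefore use the same $k$ points for both cells, and $\|\Pi_{Q_1}-\Pi_{Q_2}\|\le2\Lambda_k2^{-j}$. Their indices differ by at most $\Lambda_k/2+1$ in every coordinate. Any integer $L>\max_{k\le d}\Lambda_k/2+1$ works.

(3) Write $j=j^*$ and $\Pi=\Pi_{Q^*}$, and let $P(S)\ge1-\alpha_{k+1}=1-\alpha_k/4$. The set $S\cap S_{Q^*}$ contains $k$ points whose images span volume at least $\nu_k$. Let $\Pi'$ project onto the span of these images, so that (7) holds.

By maximality of $j$, the cell $Q'$ of level $j+1$ containing $\Pi'$ has $P(S_{Q'})<P(S)$. Thus some $\xi\in S$ satisfies $\|(I-\Pi')\xi_A\|>2^{-j-1}$.

Put $T=\Pi+2^j(I-\Pi)$ and $T'=\Pi'+2^j(I-\Pi')$. The map $T'$ fixes the first $k$ images. The vector $T'\xi_A$ has a component of norm at most $1$ in their span and an orthogonal component of norm greater than $1/2$. After normalization, these $k+1$ vectors span volume at least $\nu_k/3$.

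By (7), $\|T-T'\|\le\Lambda_k$. Both inverses have norm at most $1$, so $TT'^{-1}$ and its inverse have norm at most $1+\Lambda_k$. Applying $TT'^{-1}$ to the $k+1$ unit vectors and normalizing again divides the volume by at most $(1+\Lambda_k)^{2k+2}$. The resulting volume is at least $\nu_{k+1}$. $\square$

*Proof of Theorem 2.* Start from $A=I$ and apply Lemma 3 for $k=1,\dots,d$. Each application multiplies the condition number by at most $2^{j^*}$. By induction, all levels $j^*$ are at most some $j_{\max}=O(b)$, uniformly in $P$.

The final matrix $A$ is $(d+1)$-spread. Let $w'$ be the unit vector proportional to $A^{-\top}w$, so that $\langle w',\xi_A\rangle$ has the sign of $\langle w,\xi\rangle$. With $\beta=\nu_{d+1}/(d+1)$, we have
$$P\big(|\langle w',\xi_A\rangle|\ge\beta\big)>\alpha. \tag{8}$$
Otherwise there would be $d+1$ images of volume at least $\nu_{d+1}$, each with $|\langle w',\xi_A\rangle|<\beta$. Expanding $w'$ in this basis and using (5) would give $\|w'\|^2<1$.

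*The trees.* Fix a finite $(\beta/3)$-net of the unit sphere of $\mathbb R^{d+1}$. We build one tree for every *guess*, which consists of:

- a number of rounds, at most $R$;
- for each round and each $k\le d$, a level at most $j_{\max}$ and a residue vector modulo $L$ attained by some cell of that level;
- for each round, a vector $\hat w$ of the net;
- a default label.

There are $J=O(b^{dR})$ guesses.

A path in the tree describes a run of the following procedure. Initially the set of unlabelled points is $\mathcal U=G_{d,b}$. Each round starts with $A=I$ and has $d$ stages. Stage $k$ descends from the level-$0$ cell, one level per edge, to a cell of the guessed level and residue. Only such cells and their ancestors are used. The stage then updates $A$ by the formula of Lemma 3(3), using the cell reached.

At the end of a round, consider every $x\in\mathcal U$ that has a cloud point $\xi$ with $|\langle\hat w,\xi_A\rangle|>\beta/3$. Label $x$ by the sign of this inner product at the first such point, and remove $x$ from $\mathcal U$. After the last round, the remaining points receive the default label. This defines the classifier at the leaf. Each tree has depth $H=O(b)$ and at most $\Delta=2^{(d+1)^2}$ children per node.

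The *miss* of a cell $Q$ on $(x,y)$ is $\mathbf 1\{x\in\mathcal U\}$ times the fraction of the cloud of $x$ outside $S_Q$. Here $\mathcal U$ and $A$ are those in force during the stage. Number the stages of all rounds consecutively. Put $\chi=\alpha(1-\alpha)^R$ and give stage $l$ the weight $\lambda_l=(\chi/4)^l$.

The cost of a node is the weighted sum of the misses of the final cells of earlier stages and of the current cell. A level-$0$ cell has miss zero, so we identify it with the last node of the preceding stage. Costs lie in $[0,1]$ and are nondecreasing along paths.

*A good guess.* Fix a realizable $D$. Perform rounds as long as $D(x\in\mathcal U)>(1-\alpha)^R$. In each round, let $P$ be the cloud distribution of $x$ conditioned on $x\in\mathcal U$. In each stage choose a cell $Q^*$ from Lemma 3, and guess its level and residue. Choose $\hat w$ within $\beta/3$ of $w'$.

Every label assigned during a round is then correct. By (8), each round multiplies $D(x\in\mathcal U)$ by at most $1-\alpha$, so at most $R$ rounds are performed. With the better default label, the resulting leaf $a^*$ has error at most $\varepsilon_0=\frac12(1-\alpha)^R$.

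*Isolation.* Consider a node in stage $l$ whose earlier stages ended at the chosen cells $Q^*$, but whose current cell is not heavy. Let $k$ be the rank used in this stage. The expected miss of the current cell exceeds that of this stage's $Q^*$ by at least $D(x\in\mathcal U)\alpha_k/4\ge\chi$. All later weights sum to at most $\lambda_l\chi/2$. The expected cost of the node therefore exceeds that of $a^*$ by at least
$$\lambda_l\chi/2\ge\gamma:=\lambda_{dR}\,\chi/2 .$$
Neither this node nor any of its descendants is cheap.

By Lemma 3(2), $Q^*$ is the only heavy cell of the guessed level and residue. So every cheap node follows the chosen cells in all its completed stages and ends at a heavy cell. There are at most $L^{(d+1)^2}$ heavy cells per level. Hence there are $N=O(b)$ cheap nodes, and $a^*$ is the only cheap leaf.

The constant $\gamma$ does not depend on $b$. Lemma 2 with $\rho=(\varepsilon-\varepsilon_0)/2$ proves the theorem. $\square$

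## 5 Discussion and Examples

**Large-margin embeddings.** A map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space has *margin* $\mu$ if every halfspace $h$ has a unit vector $w_h$ with $h(x)\langle w_h,\phi(x)\rangle\ge\mu$ for all $x$. The loss $(\mu-y\langle u,\phi(x)\rangle)_+$ then has gap $\varepsilon\mu$ for error $\varepsilon$.

There is no polynomial converse. Theorem 2 gives $\delta_\varepsilon(G_{2,b})\ge b^{-O_\varepsilon(1)}$, whereas margins in the plane are exponentially small. The latter fact is due to Hatami, Hosseini and Lovett [13], in the equivalent language of discrepancy [14]. We include a short derivation.

**Proposition 1.** *Every embedding of $G_{2,b}$ has margin $O(2^{-b/4})$.*

*Proof.* Let $b\ge10$. Use (1) with $d=2$, $m=1$, $s=1$ and $B=\lfloor(b-2)/2\rfloor$, so that $X=c+\eta gq+\eta^2ye_2$. For interior $c$, let $f(c,q)=w_h$, where $h$ is the first halfspace in a fixed enumeration that realizes the distribution. Otherwise let $f=0$. Define $U$ as in Lemma 1, with $\sigma=\eta$.

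The point $X$ is uniform and independent of $(g,q,y)$. Hence
$$\frac\mu2\le\mathbb E\,y\big\langle f(c,q),\phi(\lfloor2^bX\rfloor)\big\rangle\le\frac12\,\mathbb E\|U(X-\eta^2e_2)-U(X+\eta^2e_2)\|\le\sqrt{4\pi\eta}.\qquad\square$$

**Vector-valued kernel machines.** Let $\Gamma$ be an operator-valued kernel with $\|\Gamma(x,x)\|_{op}\le\kappa^2$ for all $x$. Every function in its reproducing kernel Hilbert space satisfies $\|f(x)\|\le\kappa\|f\|$, even when the output space is infinite-dimensional [1, Lemma 1]. Take a loss that is convex and $C$-Lipschitz in $f(x)$, on the ball $\|f\|\le r$. After rescaling, it satisfies Hypotheses 1 and 2.

By Corollary 1, an excess risk bound can guarantee weak learning of halfspaces on $\{0,1\}^n$ only if it is at most $C\kappa r\,2^{-\Omega(n^{1/3})}$. This holds for every output space and every decoder. A guarantee of the usual order $C\kappa r/\sqrt{\text{sample size}}$ therefore needs $2^{\Omega(n^{1/3})}$ examples before it implies learning.

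**Scope.** The lower bound concerns the precision that a calibration statement requires. It does not bound the sample complexity or running time of high-precision methods, and linear programming learns halfspaces in polynomial time. The surrogate of Theorem 2 has dimension exponential in $b$, and we make no claim about its computational cost.

The next examples show that neither the geometric assumption nor convexity can be dropped.

**Example 1.** *Geometry.* Let $K$ be the simplex of distributions $u$ over all halfspaces on $\{0,1\}^n$, and let $\psi(u,(x,y))=\sum_hu_h\mathbf 1\{h(x)\ne y\}$. This loss is linear and takes values in $[0,1]$. With majority-vote decoding it has gap $\varepsilon/2$. However, its dimension and its Euclidean Lipschitz constant are exponentially large.

**Example 2.** *Convexity.* Take orthonormal vectors $e_h$ indexed by the halfspaces, and on the unit ball put
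$$\psi(u,(x,y))=\tfrac12-\sum_h\mathbf 1\{h(x)=y\}\big(\tfrac12-\|u-e_h\|\big)_+ .$$
The summands have disjoint supports, so this nonconvex loss is $1$-Lipschitz. Decoding to the nearest $e_h$ gives gap $\varepsilon/2$.

## 6 Conclusion

In noise-free, distribution-free learning, convex surrogates with an inverse-polynomial gap do more than large-margin embeddings, but they do not capture efficient SQ learning. Halfspaces witness both facts, in the plane for the first and on the Boolean cube for the second. In fixed dimension $d$, the exponent of the bit length needed for weak learning lies between $d-1$ and $d+3/2$.

Three questions remain open. We do not know whether the exponent $n^{1/3}$ on the cube is optimal. For small target error, our upper and lower exponents in fixed dimension are far apart. Finally, the coupling in Theorem 1 uses a single example, and it does not cover losses that depend jointly on several examples.
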